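\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}[1]{\mathsf{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zw}{\mathsf{Z}_{\mathrm w}}
\newcommand{\tZ}{\tilde{\mathsf{Z}}}
\newcommand{\CW}{C_{\mathrm W}}
\newcommand{\RL}{R_{\mathrm L}}
\newcommand{\Il}{I_{\mathrm{lin}}}
\newcommand{\Ip}{I_{\mathrm{par}}}
\newcommand{\Jc}{J_{\mathrm{cut}}}
\newcommand{\cP}{\mathcal{P}}

\title{Wiretap Secret Key Agreement for Finite Linear Sources
at Asymptotically Zero Nonlinear Discussion Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
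\maketitle

\begin{abstract}
A group of users and a wiretapper observe linear functions of a uniformly
random vector over a finite field, and all the users want to agree on a secret
key by public discussion. We determine the secrecy capacity when messages that
are linear over the prime field are free and all other messages have
asymptotically zero total rate. For any number of users and any linear
wiretapper, it is given by a single-letter formula that can be computed in
polynomial time. The formula resembles the multivariate mutual information, but
its minimum runs over subspaces of weights on the users instead of partitions.
We derive two results for unrestricted discussion. First, we obtain the exact
capacity, and confirm its conjectured duality with secure omniscience, for a
class of finite linear sources that includes all three-user sources of
characteristic two and all pairwise independent networks on cactus graphs.
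Second, for every finite linear source and linear wiretapper, the capacity is
within a factor of the smallest zero-discussion capacity across a cut. The
factor is exponential in the number of users and depends on nothing else. This
decides exactly when the capacity is positive. The exact capacity with
unrestricted discussion remains open in general.
\end{abstract}

\section{Introduction}

We study secret key agreement among several users who observe correlated
sources and talk in public, against a wiretapper who has side information of
her own. The problem goes back to \cite{maurer,ac} for two users and to
\cite{cn} for any number. Without side information, the capacity is attained by
first letting every user recover the whole source \cite{cn}, and it equals a
minimum over partitions of the users \cite{cz}. With side information, only
bounds are available in general \cite{cn,ga}.

Chan, Mukherjee, Kashyap and Zhou \cite{cmkz} showed that, for a finite linear
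source, discussion at asymptotically zero rate yields nothing beyond the
G\'acs--K\"orner common function \cite{gk}, which is itself linear. Their
conjecture for general sources was proved in \cite{nearly}, with side
information allowed. Their description of the common function then became the
main tool for finite linear sources with a linear wiretapper and
\emph{unlimited} discussion. That capacity has been found for two users
\cite{sie,vckz}, for pairwise independent networks on trees \cite{tree}, and
for minimally connected hypergraphs \cite{pos}. The last paper also gives a
simple positivity criterion for hypergraphical sources. It is conjectured in
\cite{vckz} that the capacity of every finite linear source can be attained
through omniscience, and it is proved there that this holds whenever a perfect
linear scheme is optimal. These works leave open what linear schemes achieve,
even on a network that is a single cycle.

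We approach the problem by charging only for the part of the discussion that is
not linear. Linear messages turn a finite linear source into another one, so
the method of \cite{cmkz} should apply after any amount of linear discussion.
Two things are then needed. We must find the best source that linear messages
can produce, and we must allow nonlinear messages to be interleaved with them.

In this work, we characterize the capacity at asymptotically zero nonlinear
discussion rate for every finite linear source with a linear wiretapper, when
all users must recover the key (Theorem~\ref{thm:main}). The formula is a
minimum over certain subspaces, among which are the partitions of the users. If
a partition attains the minimum, the formula is also the capacity with
unrestricted discussion. This gives the three solved cases above and new ones,
including all three-user sources of characteristic two and all cactus networks
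(Theorem~\ref{thm:exact}). Adding a nonlinear layer to the scheme determines
the unrestricted capacity of every finite linear source with $m$ users up to a
factor $O(m^22^m)$, whatever the field and the dimension
(Theorem~\ref{thm:cut}).

Several of the ideas come from elsewhere. The converse adapts the induction in
\cite{cmkz}. Sorting error events by column space is a standard way to analyze
random linear codes; see, e.g., \cite{ldpc}. The algorithm is that for
noncommutative rank \cite{fr,iqs}. Passing to the prime field is used for
interference alignment in \cite{kj}. The nonlinear layer keeps only the
positions where the users agree, as in advantage distillation \cite{maurer,ow},
and packs digits as in real interference alignment \cite{real}.

\section{Problem formulation}

Let $V:=\{1,\dots,m\}$ be the set of users, with $m\ge2$. Random variables are
written in sans serif. A \emph{finite linear source with a linear wiretapper}
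is
\[
 \R Z_i=\R X M_i\quad(i\in V),\qquad \Zw=\R X M_{\mathrm w},
\]
where $\R X$ is a uniformly random vector over a finite field and the matrices
are deterministic. A finite field is a vector space over its prime field
$\F_p$, so we regard all spaces and maps as being over $\F_p$. This only
enlarges the class of linear messages. Logarithms are to base $p$.

The wiretapper observes $n$ i.i.d.\ samples $\Zw^n$, and user $i$ holds
\[
 \tZ_i:=(\R Y_i,\R U_i),\qquad \R Y_i:=(\R Z_i^n,\R N_i).
\]
Here $\R N_i$ is a uniformly random vector over $\F_p$ of any length, and
$\R U_i$ is any finitely valued random variable. These $2m$ private variables
are independent of each other and of the source.

The discussion $\R F=(\R F_1,\R F_2,\dots)$ has a finite number of rounds,
which may grow with $n$. Round $t$ has a prescribed speaker $i_t$ and one of
two prescribed types.
\begin{itemize}
\item In a \emph{linear} round, $\R F_t$ is a linear function of $\R Y_{i_t}$.
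The choice of the linear function may depend arbitrarily on $\R F^{t-1}$.
\item In a \emph{nonlinear} round, $\R F_t$ is any function of
$(\tZ_{i_t},\R F^{t-1})$ with values in a finite set $F_t$.
\end{itemize}
Let $\ell_n$ be the sum of $\log|F_t|$ over the nonlinear rounds.

The key $\R K$ is a function of $\tZ_V$ with values in a finite set $K$. Each
user $i$ must recover it from $(\tZ_i,\R F)$ with error probability tending to
zero, and it must satisfy the weak secrecy constraint
\begin{equation}\label{eq:sec}
 \log|K|-H(\R K|\R F,\Zw^n)=o(n).
\end{equation}
The capacity $\CW(R)$ is the supremum of $\liminf\frac1n\log|K|$ over such
schemes with $\limsup \ell_n/n\le R$. Thus $\CW(0)$ is the capacity at
asymptotically zero nonlinear discussion rate, and $\CW:=\CW(\infty)$ is the
usual wiretap secret key capacity.

A discussion attains \emph{omniscience} if every user can recover $\R Z_V^n$
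with error probability tending to zero. The minimum leakage rate $\RL$ is the
infimum of $\limsup\frac1nI(\R F;\R Z_V^n|\Zw^n)$ over all such discussions,
linear or not.

\section{Preliminaries}

The following bounds are known. The lower bound is \cite[Theorem~1]{vckz}. The
upper bound, which is valid under weak secrecy, is from
\cite[Theorem~4 and Example~4]{cn}.

\begin{proposition}\label{pro:known}
For any function $\R J$ of $\Zw$ and any partition $\cP$ of $V$ into at least
two blocks,
\[
 H(\R Z_V|\Zw)-\RL\le\CW\le
 \frac{\sum_{C\in\cP}H(\R Z_C|\R J)-H(\R Z_V|\R J)}{|\cP|-1}.
\]
\end{proposition}

\begin{conjecture}[\cite{vckz}]\label{conj}
$\CW=H(\R Z_V|\Zw)-\RL$ for every finite linear source with a linear
wiretapper.
\end{conjecture}

We describe a source by two subspaces. Let $Z_i$ be the vector space in which
$\R Z_i$ takes values, and $Z_V:=\bigoplus_iZ_i$. Define
\begin{align*}
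 S&:=\{(xM_i)_{i\in V}\mid x\text{ arbitrary}\}\subseteq Z_V,\\
 S_0&:=\{(xM_i)_{i\in V}\mid xM_{\mathrm w}=0\}\subseteq S .
\end{align*}
Then $\R Z_V$ is uniform on $S$, and given $\Zw$ it is uniform on a coset of
$S_0$. This coset is a function of $\Zw$ and a sufficient statistic for
$\R Z_V$. We therefore identify $\Zw$ with $\R Z_V+S_0$, so that a linear
wiretapper is simply a subspace of $S$.

We need two facts from \cite[Sections IV and V-B]{cmkz}, restated with kernels
in place of column spaces.

\begin{proposition}\label{pro:gk}
Let $\R Y$ be uniform on a coset of a finite vector space, and let
$A_1,\dots,A_r$ be subspaces of that space. The maximum common function of
$\R Y+A_1,\dots,\R Y+A_r$ is $\R Y+\sum_jA_j$. If $r=2$, the two variables are
conditionally independent given their maximum common function.
\end{proposition}

\begin{definition}
The source is \emph{hypergraphical} \cite{cz} if
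$\R Z_i=(\R X_e\mid e\in E,\ i\in\xi(e))$ for a hypergraph $(V,E,\xi)$ and
independent uniformly random vectors $\R X_e$. It is \emph{minimally connected}
if the hypergraph is connected and deleting any edge disconnects it. It is a
\emph{pairwise independent network} (PIN) \cite{pin} if every edge has two
endpoints. A \emph{cactus} is a connected graph in which each edge lies on at
most one cycle.
\end{definition}

\section{Main results}

A vector $\lambda\in\F_p^V$ assigns a weight to each user. It acts on $Z_V$ by
\[
 \lambda\star z:=(\lambda_iz_i)_{i\in V}.
\]
A \emph{weight space} is a subspace $\Lambda\subseteq\F_p^V$ that contains the
all-one vector $\one$. Write $\Lambda\star S_0$ for the span of all
$\lambda\star z$ with $\lambda\in\Lambda$ and $z\in S_0$, and define
\begin{align}
 \rho(\Lambda)&:=\dim(S+\Lambda\star S_0)-\dim S,\notag\\
 \Il&:=\min_{\Lambda\supsetneq\langle\one\rangle}
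 \frac{\rho(\Lambda)}{\dim\Lambda-1}.\label{eq:Il}
\end{align}

\begin{theorem}\label{thm:main}
For every finite linear source with a linear wiretapper and every $R\ge0$,
\[
 \Il\le\CW(R)\le\Il+(m-1)R .
\]
In particular, $\CW(0)=\Il$. This rate is approached by non-interactive linear
discussion that uses no private randomization, attains omniscience with no
error, and gives a perfectly secret key. Moreover,
$\Il\le H(\R Z_V|\Zw)-\RL$, and $\Il$ can be computed from the matrices in
deterministic polynomial time.
\end{theorem}

To compare \eqref{eq:Il} with Proposition~\ref{pro:known}, let $\Lambda_\cP$ be
the space of weights that are constant on each block of a partition $\cP$. It
has dimension $|\cP|$. Restricting the minimum in \eqref{eq:Il} to these spaces
gives
\[
 \Ip:=\min_{|\cP|\ge2}\frac{\rho(\Lambda_\cP)}{|\cP|-1},\qquad
 \Jc:=\min_{|\cP|=2}\rho(\Lambda_\cP).
\]

\begin{proposition}\label{pro:par}
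$\CW\le\Ip\le\Jc$, and
\[
 \Jc=\min_{\emptyset\ne C\subsetneq V}H(\R G_C|\Zw),
\]
where $\R G_C$ is the maximum common function of $\R Z_C$ and
$\R Z_{V\setminus C}$.
\end{proposition}

By \cite{nearly}, $H(\R G_C|\Zw)$ is the capacity at zero discussion rate
between the two sides of the cut, each treated as a single user.

\begin{example}
Let $\R X_a,\R X_b$ be independent and uniform on
$\F_4=\{0,1,\omega,\omega^2\}$, and let
\[
 \R Z_V=(\R X_a,\R X_b,\R X_a+\R X_b),\qquad \Zw=\R X_a+\omega\R X_b .
\]
Then $S$ consists of the triples with sum zero, and
$S_0=\{(\omega t,t,\omega^2t)\mid t\in\F_4\}$. Every weight space
$\Lambda\neq\langle\one\rangle$ in $\F_2^3$ has $\rho(\Lambda)=2$. Hence
$\Il=\CW=\Ip=1$ bit, as if the wiretapper had no side information. To achieve
it, the users reveal their observations modulo $\{0,\omega\}$, $\{0,1\}$ and
$\{0,\omega^2\}$ respectively.
\end{example}

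Call $\R Z_V$ \emph{tight} if $\Il=\Ip$ for every linear wiretapper. Suppose
that $V=V_1\cup V_2$ with $|V_1\cap V_2|=1$. To \emph{glue} a source on $V_1$
to a source on $V_2$, take them to be independent and let the shared user
observe both of its components. The wiretapper may still observe any linear
combinations of the two sources.

\begin{theorem}\label{thm:exact}
The following finite linear sources are tight:
\begin{enumerate}
\item[(a)] sources with two users;
\item[(b)] sources with three users, if $p=2$ or the source is hypergraphical;
\item[(c)] minimally connected hypergraphical sources;
\item[(d)] PINs on a cycle;
\item[(e)] sources obtained by gluing two tight sources.
\end{enumerate}
For a tight source and any linear wiretapper,
\[
 \CW=\Il=\Ip=H(\R Z_V|\Zw)-\RL,
\]
so Conjecture~\ref{conj} holds for it.
\end{theorem}

The capacities in (a) and (c) are those found in \cite{vckz,tree,pos}. For
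cactus networks, the answer involves the multivariate G\'acs--K\"orner common
information of the \emph{edges}. Let $J_{\mathrm{GK}}(\R X_{E'}|\Zw)$ be the
entropy of the maximum common function of the $\R X_e$, $e\in E'$, under their
conditional distribution given a value of $\Zw$. It does not depend on that
value.

\begin{corollary}\label{cor:cactus}
For a PIN on a cactus with a linear wiretapper, $\CW$ is the smallest of the
numbers $H(\R X_e|\Zw)$, where $e$ is a bridge, and
\begin{equation}\label{eq:cycle}
 \frac{\sum_{e\in E'}H(\R X_e|\Zw)-J_{\mathrm{GK}}(\R X_{E'}|\Zw)}{|E'|-1},
\end{equation}
where $E'$ is a set of at least two edges of one cycle.
\end{corollary}

For a triangle with edge bits $\R X_a,\R X_b,\R X_c$, the capacity is therefore
$3/2$ bits if $\Zw=\R X_a\oplus\R X_b\oplus\R X_c$, and $1$ bit if
$\Zw=\R X_a\oplus\R X_b$.

The last theorem does not assume tightness.

\begin{theorem}\label{thm:cut}
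Let $c_m:=1/(m2^{m+1})$. For every finite linear source with a linear
wiretapper,
\[
 \frac{c_m}{m-1}\,\Jc\le H(\R Z_V|\Zw)-\RL\le\CW\le\Jc .
\]
If $p=2$ or the source is hypergraphical, then $\Il\ge\Jc/(m-1)$, and so $c_m$
can be replaced by $1$.
\end{theorem}

The factor $m-1$ is needed even without side information: $m$ bits that are
uniform subject to even parity have $\Jc=1$ and $\CW=1/(m-1)$.

\begin{corollary}\label{cor:cut}
For finite linear sources with a linear wiretapper:
\begin{enumerate}
\item[(a)] $\CW>0$ if and only if no $\R G_C$ is a function of $\Zw$, and this
holds if and only if $\RL<H(\R Z_V|\Zw)$.
\item[(b)] If $m=3$, then $\CW\ge\Il+(\Ip-\Il)/24$. Hence, for three users,
linear discussion is optimal exactly when a partition attains the minimum in
\eqref{eq:Il}.
\item[(c)] With $m$ part of the input, deciding whether $\CW=0$ takes
polynomial time for $p=2$ and is NP-complete for $p=3$.
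\end{enumerate}
\end{corollary}

\begin{example}\label{eg:three}
Let $\R Z_V$ be uniform on the triples in $\F_3^3$ with sum zero, and let
$\Zw=\R Z_1-\R Z_2$. Then $S_0=\langle\one\rangle$, and the weight space
$\Lambda=S$ gives $\Il=0$, whereas $\Ip=1/2$. Suppose that user $i$ draws a
fair bit $\R b_i\in\{0,1\}$ and reveals $\R Z_i-\R b_i$. The messages sum to
zero exactly when the three bits agree. The wiretapper learns only the
differences of the bits, so in that case the common bit is secret.
\end{example}

\section{Proofs}

\subsection{Proof of Proposition~\ref{pro:par}}

Let $S_{0,C}$ be the projection of $S_0$ to the users in $C$. Then
$\Lambda_\cP\star S_0=\bigoplus_{C\in\cP}S_{0,C}$. This space contains $S_0$,
so $\R J:=\R Z_V+\Lambda_\cP\star S_0$ is a function of $\Zw$. Given $\R J$,
the vector $\R Z_V$ is uniform on a coset of $S\cap(\Lambda_\cP\star S_0)$, and
$\R Z_C$ is uniform on a coset of $S_{0,C}$. The numerator in
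Proposition~\ref{pro:known} is thus
\[
 \dim(\Lambda_\cP\star S_0)-\dim\bigl(S\cap(\Lambda_\cP\star S_0)\bigr)
 =\rho(\Lambda_\cP),
\]
which proves $\CW\le\Ip$. The inequality $\Ip\le\Jc$ is immediate.

For $\cP=\{C,V\setminus C\}$, let $\one_C$ be the indicator vector of $C$, and
consider the map $z\mapsto\one_C\star z+S$ on $S$. Its kernel is
$\{z\in S\mid z_C=0\}+\{z\in S\mid z_{V\setminus C}=0\}$. By
Proposition~\ref{pro:gk}, the map computes $\R G_C$. Its rank on $S_0$ equals
both $H(\R G_C|\Zw)$ and $\rho(\Lambda_\cP)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Achievability.} Instead of choosing the messages at random, we choose at
random the uncertainty that they leave, and we place it inside $S_0^n$.

Weights act on $Z_V^n$ sample by sample. Let $T:\F_p^k\to S_0^n$ be linear, and
write $T_ix$ for the component of $Tx$ that belongs to user $i$. For an
$m\times k$ matrix $a$ with rows $a_i$, put
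\[
 \Phi(a):=(T_ia_i)_{i\in V}\in Z_V^n .
\]
This map is linear, and $\Phi(\lambda\otimes x)=\lambda\star Tx$, where
$\lambda\otimes x$ is the matrix with rows $\lambda_ix$. For a weight space
$\Lambda_0\ne\F_p^V$, define
\[
 \gamma(\Lambda_0):=\min_{\Lambda\supsetneq\Lambda_0}
 \frac{\rho(\Lambda)-\rho(\Lambda_0)}{\dim\Lambda-\dim\Lambda_0},
\]
so that $\gamma(\langle\one\rangle)=\Il$.

\begin{lemma}\label{lem:code}
If $k\le n\gamma(\Lambda_0)-m^2-1$, then more than half of all linear maps $T$
have the following property:
\begin{equation}\label{eq:good}
 \Phi(a)\in S^n\ \Longrightarrow\
 \text{all columns of $a$ lie in }\Lambda_0 .
\end{equation}
\end{lemma}

We may assume $\Il>0$. Apply the lemma with $\Lambda_0=\langle\one\rangle$ and
$k=\lfloor n\Il\rfloor-m^2-1$. Let user $i$ reveal $\R Z_i^n$ modulo the image
of $T_i$. Given the discussion, $\R Z_V^n$ is uniform on a coset of
$S^n\cap\operatorname{im}\Phi$, and this space equals $\operatorname{im}T$ by
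\eqref{eq:good}. Each $T_i$ is injective, as is seen by applying
\eqref{eq:good} to $a=\one_{\{i\}}\otimes x$ with $T_ix=0$. Hence every user
recovers $\R Z_V^n$.

Since $\operatorname{im}T\subseteq S_0^n$, the side information $\Zw^n$ is a
function of the discussion. The position of $\R Z_V^n$ in its coset is
therefore a perfectly secret key of $k$ symbols, and
$H(\R Z_V^n|\R F,\Zw^n)=k$. This proves $\CW(0)\ge\Il$ and the bound on $\RL$.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
For each $\Lambda\supsetneq\Lambda_0$, fix a basis
$\lambda^1,\dots,\lambda^d$ of $\Lambda$ modulo $\Lambda_0$. Suppose that $a$
violates \eqref{eq:good}, and let $\Lambda$ be spanned by $\Lambda_0$ and the
columns of $a$. Then $a=a'+\sum_s\lambda^s\otimes x^s$, where the columns of
$a'$ lie in $\Lambda_0$ and $x^1,\dots,x^d\in\F_p^k$ are linearly independent.
It follows that
\begin{equation}\label{eq:bad}
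 \sum_{s=1}^d\lambda^s\star Tx^s\in(S+\Lambda_0\star S_0)^n .
\end{equation}
Now fix $\Lambda$ and the $x^s$, and let $T$ be uniformly random. The $Tx^s$
are independent and uniform on $S_0^n$. So the sum in \eqref{eq:bad} is uniform
in the quotient $(S+\Lambda\star S_0)^n/(S+\Lambda_0\star S_0)^n$, and
\eqref{eq:bad} has probability at most $p^{-nd\gamma(\Lambda_0)}$. For each
$\Lambda$ there are at most $p^{kd}$ choices of the $x^s$, which contribute at
most $p^{-m^2-1}$ in total. There are fewer than $p^{m^2}$ choices of
$\Lambda$, so \eqref{eq:good} fails with probability less than $1/p$.
\end{proof}

\emph{Converse.} Let $N_V$ be the space in which $\R N_V$ takes values. The
vector $\R Y_V$ is uniform on $S':=S^n\oplus N_V$, and the wiretapper observes
its coset modulo $S_0':=S_0^n\oplus N_V$. Because $\Lambda\star N_V=N_V$,
\begin{equation}\label{eq:add}
 \dim(S'+\Lambda\star S_0')-\dim S'=n\rho(\Lambda).
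\end{equation}

Fix a transcript $f$. Let $B_i^f$ be the common kernel of the linear maps that
user $i$ applies along $f$, and define
\[
 S^f:=S'\cap\bigoplus_{i\in V}B_i^f,\qquad
 A_i^f:=\{y\in S^f\mid y_i=0\}.
\]
The values of $\R Y_V$ that agree with the linear messages in $f$ form a coset
of $S^f$. Put $\R G_1:=\tZ_1$ and
\[
 \R G_j:=\R Y_V+A_1^{\R F}+\dots+A_j^{\R F}\qquad(2\le j\le m).
\]
Thus $\R G_m$ is the maximum common function that the linear messages alone
would create. We bound its secrecy, and then show that the key is nearly a
function of it.

\begin{lemma}\label{lem:rank}
$H(\R G_m|\R F,\Zw^n)\le n\Il$.
\end{lemma}

\begin{lemma}\label{lem:lam}
$H(\R K|\R G_m,\R F)\le\sum_iH(\R K|\tZ_i,\R F)+(m-1)\ell_n$.
\end{lemma}

Adding the two bounds and applying Fano's inequality gives
\[
 H(\R K|\R F,\Zw^n)\le n\Il+(m-1)\ell_n+m+o(1)\log|K| .
\]
With \eqref{eq:sec}, this implies $\CW(R)\le\Il+(m-1)R$.

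\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Fix $f$ and write $A:=\sum_iA_i^f$. Let $D$ be a complement of $A\cap S_0'$ in
$S^f\cap S_0'$. Given $\R F=f$ and $\Zw^n$, the vector $\R Y_V$ lies in a known
coset of $S^f\cap S_0'$, so $\R G_m$ takes at most $p^{\dim D}$ values. It
suffices to show that $\dim D\le n\Il$.

Let $\one,\lambda^1,\dots,\lambda^d$ be a basis of a weight space $\Lambda$. We
claim that
\[
 (y^1,\dots,y^d)\mapsto\sum_s\lambda^s\star y^s+S'
\]
is injective on $D^d$. Suppose that $y:=\sum_s\lambda^s\star y^s$ lies in $S'$.
Weights preserve $\bigoplus_iB_i^f$, so $y\in S^f$. For each $i$, the vector
$y-\sum_s\lambda_i^sy^s$ lies in $S^f$ and has $i$-th component zero. Hence
\[
 y\equiv\sum_s\lambda_i^sy^s\pmod A\qquad\text{for all }i\in V .
\]
Since $\one,\lambda^1,\dots,\lambda^d$ are linearly independent, every $y^s$
lies in $A\cap D=\{0\}$. This proves the claim. By \eqref{eq:add},
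$d\dim D\le n\rho(\Lambda)$, and we minimize over $\Lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lam}]
Let $P$ be the distribution of $(\tZ_V,\R F)$. Let $Q$ be its distribution when
each nonlinear message is replaced by an independent uniform element of $F_t$.
On the support of $P$ we have $Q=p^{-\ell_n}P$, so $D(P\|Q)=\ell_n$.

Under $Q$ and given $\R F=f$, the vector $\R Y_V$ is uniform on a coset of
$S^f$, and the $\R U_i$ are independent of it and of each other. By
Proposition~\ref{pro:gk}, $\R G_{j-1}$ and $\tZ_j$ are conditionally
independent given $(\R G_j,\R F)$ under $Q$. A conditional mutual information
is at most the divergence from any distribution that has the corresponding
conditional independence. Therefore, under $P$,
\[
 I(\R G_{j-1};\tZ_j|\R G_j,\R F)\le D(P\|Q)=\ell_n .
\]
For arbitrary random variables,
\[
 H(\R K|\R C)\le H(\R K|\R A,\R C)+H(\R K|\R B,\R C)+I(\R A;\R B|\R C).
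\]
Taking $\R A=\R G_{j-1}$, $\R B=\tZ_j$ and $\R C=(\R G_j,\R F)$, we get
\[
 H(\R K|\R G_j,\R F)\le H(\R K|\R G_{j-1},\R F)+H(\R K|\tZ_j,\R F)+\ell_n .
\]
The lemma follows by summing over $j=2,\dots,m$.
\end{proof}

\emph{Computation.} For a space $\mathcal M$ of linear maps and a subspace $W$
of their domain, let $\mathcal M(W)$ be the span of all images of $W$. By
\cite{iqs}, the number $\max_W[\dim W-\dim\mathcal M(W)]$ can be computed from
a basis of $\mathcal M$ in deterministic polynomial time over any finite field.
(Rectangular matrices are made square by padding with zeros, which changes this
number by a known amount.)

Each $z\in S_0$ defines a map $\phi_z:\F_p^V/\langle\one\rangle\to Z_V/S$ by
$\lambda\mapsto\lambda\star z$. For positive integers $\alpha,\beta$, let
$\mathcal M$ be spanned by the maps $\phi_z\otimes\psi$, with $z\in S_0$ and
$\psi:\F_p^\alpha\to\F_p^\beta$ linear. If $\Lambda$ is the smallest weight
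space with $W\subseteq(\Lambda/\langle\one\rangle)\otimes\F_p^\alpha$, then
$\dim\mathcal M(W)=\beta\rho(\Lambda)$. So the maximum above is zero if and
only if $\Il\ge\alpha/\beta$. Testing all $\alpha\le\dim Z_V$ and
$\beta\le m-1$ determines $\Il$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:cactus}}

We have shown that $\Il\le H(\R Z_V|\Zw)-\RL\le\CW\le\Ip$. It is therefore
enough to prove $\Il\ge\Ip$ in each case.

We first evaluate $\rho$ for a hypergraphical source. Let $L_e$ be the space of
linear functionals on $S_0$ that depend only on the value $x_e$ of edge $e$.
Then $\dim L_e=H(\R X_e|\Zw)$, and Proposition~\ref{pro:gk} gives
$\dim\bigcap_{e\in E'}L_e=J_{\mathrm{GK}}(\R X_{E'}|\Zw)$. Given $\Lambda$, let
$W_e$ be spanned by the functionals $\lambda\mapsto\lambda_i-\lambda_j$ on
$\Lambda$, for $i,j\in\xi(e)$.

\begin{lemma}\label{lem:hyp}
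For a hypergraphical source,
\begin{equation}\label{eq:tensor}
 \rho(\Lambda)=\dim\sum_{e\in E}W_e\otimes L_e .
\end{equation}
If $p=2$ or the source is hypergraphical, then $\rho(\Lambda)\ge\Jc$ for every
weight space $\Lambda\ne\langle\one\rangle$.
\end{lemma}

\begin{proof}
The number $\rho(\Lambda)$ is the rank of the map
$\Lambda\otimes S_0\to Z_V/S$ induced by $\star$. The functionals on $Z_V/S$
are spanned by those that apply a linear functional $h$ to the difference
between the copies of an edge $e$ held by two users $i$ and $j$. On
$\lambda\star z$, such a functional takes the value
$(\lambda_i-\lambda_j)h(x_e)$. So the image of the transposed map is the sum in
\eqref{eq:tensor}.

Since $\rho$ is increasing, it suffices to prove the second claim for
$\Lambda=\langle\one,\lambda\rangle$ with $\lambda$ nonconstant. If $p=2$, this
is the space of a partition into two blocks. For a hypergraphical source,
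\eqref{eq:tensor} is the dimension of the sum of $L_e$ over the edges on which
$\lambda$ is nonconstant. Replacing $\lambda$ by the indicator of one of its
level sets can only remove edges from that sum.
\end{proof}

\emph{Cases (a) and (b).} The space $\F_p^V$ belongs to the partition into
singletons. For $m=2$, there is no other candidate in \eqref{eq:Il}. For $m=3$,
every other candidate has dimension two, and its ratio is at least
$\Jc\ge\Ip$ by Lemma~\ref{lem:hyp}.

\emph{Case (c).} By connectivity, the $W_e$ span a space of dimension
$\dim\Lambda-1$. Choose a basis of it with each $w_s$ in some $W_{e_s}$. The
spaces $w_s\otimes L_{e_s}$ are independent, so \eqref{eq:tensor} gives
$\Il\ge\min_e\dim L_e$. Each edge is the only edge that crosses some cut, so
$\min_e\dim L_e\ge\Jc\ge\Ip$.

\emph{Case (d).} Let $\mu$ be the minimum of \eqref{eq:cycle} over $E'$. Orient
the cycle, and let $w_e(\lambda):=\lambda_i-\lambda_j$ for the edge $e$ from
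$i$ to $j$. Then $W_e=\langle w_e\rangle$ and $\sum_ew_e=0$. We show that any
vectors $w_e$ with sum zero satisfy
\begin{equation}\label{eq:ind}
 \dim\sum_ew_e\otimes L_e\ge\mu\dim\langle w_e\mid e\in E\rangle,
\end{equation}
which implies $\Il\ge\mu$. We use induction on the dimension on the right.

If that dimension is positive, the nonzero $w_e$ are linearly dependent. So
they contain a minimal dependent family, indexed by some $E'$ with $|E'|\ge2$.
Up to scaling, this family satisfies exactly one relation
$\sum_{e\in E'}\alpha_ew_e=0$, and no $\alpha_e$ is zero. Thus
$\sum_{e\in E'}w_e\otimes h_e=0$ holds if and only if $h_e=\alpha_eh$ for a
single functional $h$. Consequently,
\begin{equation}\label{eq:circ}
 \dim\sum_{e\in E'}w_e\otimes L_e
 =\sum_{e\in E'}\dim L_e-\dim\bigcap_{e\in E'}L_e ,
\end{equation}
which is at least $\mu(|E'|-1)$. Now reduce all the $w_e$ modulo
$\langle w_e\mid e\in E'\rangle$. They still sum to zero, and their span loses
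$|E'|-1$ dimensions. The subspace in \eqref{eq:circ} is mapped to zero, so the
inductive hypothesis gives \eqref{eq:ind}.

Conversely, deleting any set $E'$ of at least two edges partitions the cycle
into $|E'|$ arcs. For this partition, $w_e=0$ outside $E'$, and
$(w_e)_{e\in E'}$ is a minimal dependent family. By \eqref{eq:circ},
$\Ip\le\mu$. Hence $\Il=\Ip=\mu$.

\emph{Case (e).} Here $S=S^{(1)}\oplus S^{(2)}$. Equip source $j$ with the
wiretapper given by the projection of $S_0$ to $S^{(j)}$, and let $\rho_j$,
$\Il^{(j)}$ and $\Ip^{(j)}$ be the resulting quantities. Given $\Lambda$, let
$\Lambda_1$ be its restriction to $V_1$. Let $\Lambda_2$ consist of the
restrictions to $V_2$ of those $\lambda\in\Lambda$ that are constant on $V_1$.
Since $V_1$ and $V_2$ share a user,
\[
 \dim\Lambda-1=(\dim\Lambda_1-1)+(\dim\Lambda_2-1).
\]
Project $(S+\Lambda\star S_0)/S$ to the coordinates of the first source. The
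image has dimension $\rho_1(\Lambda_1)$. The weights that are constant on $V_1$
generate a subspace of the kernel of dimension $\rho_2(\Lambda_2)$. So
$\rho(\Lambda)\ge\rho_1(\Lambda_1)+\rho_2(\Lambda_2)$, and
$\Il\ge\min_j\Il^{(j)}$.

A partition of $V_j$ extends to $V$, with the same value of $\rho$, if the
remaining users are added to the block of the shared user. Hence
$\Ip\le\min_j\Ip^{(j)}$. If both sources are tight, then
$\Il=\Ip=\min_j\Il^{(j)}$.

A cactus is built by gluing bridges and cycles, so Corollary~\ref{cor:cactus}
follows from the values found in (c), (d) and (e).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cut} and Corollary~\ref{cor:cut}}

The upper bounds are in Propositions~\ref{pro:known} and~\ref{pro:par}, and the
last claim of the theorem follows from Lemma~\ref{lem:hyp}. For the general
lower bound, call a weight space \emph{cut-free} if it contains no $\one_C$
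with $\emptyset\ne C\subsetneq V$. The idea of Example~\ref{eg:three} partly
overcomes the obstruction caused by any such space.

\begin{lemma}\label{lem:layer}
If $\Lambda_0$ is cut-free, then
\[
 H(\R Z_V|\Zw)-\RL\ge(1-c_m)\Il+c_m\gamma(\Lambda_0).
\]
\end{lemma}

To deduce the theorem, put $\gamma_0:=\Jc/(m-1)$. Among the weight spaces that
minimize $\rho(\Lambda)-\gamma_0(\dim\Lambda-1)$, let $\Lambda_0$ have the
least dimension. If $\Lambda_0\ne\langle\one\rangle$, the minimum is negative,
so $\rho(\Lambda_0)<\Jc$. Since $\rho$ is increasing, $\Lambda_0$ is cut-free
in either case. Because it is a minimizer, $\gamma(\Lambda_0)\ge\gamma_0$, and
the lemma gives the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
By Theorem~\ref{thm:main}, we may assume that $\gamma(\Lambda_0)>\Il$.

\emph{Packing bits into a field element.} Let
$r:=\max\{1,\lfloor1/(m\log3)\rfloor\}$. Then
\begin{equation}\label{eq:r}
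 r\log2\ge\frac{\log2}{2m\log3}\ge\frac1{4m}.
\end{equation}
There exist $\theta_1,\dots,\theta_r\in\F_p$ such that, for all
$\delta^1,\dots,\delta^r\in\{0,\pm1\}^V$,
\begin{equation}\label{eq:theta}
 \sum_j\theta_j\delta^j\in\Lambda_0\ \Longrightarrow\
 \delta^j\in\Lambda_0\text{ for all }j .
\end{equation}
If $r=1$, take $\theta_1=1$. Otherwise $3^{mr}\le p$, and we choose the
$\theta_j$ independently and uniformly. Fewer than $3^{mr}$ tuples have some
$\delta^j\notin\Lambda_0$, and each of them violates \eqref{eq:theta} with
probability at most $1/p$. So some choice works.

\emph{The scheme.} For large $n$, let
\begin{align*}
 k&:=\lfloor n\gamma(\Lambda_0)\rfloor-m^2-1,\\
 k_1&:=\max\{0,\lfloor n\Il\rfloor-m^2-1\}.
\end{align*}
By Lemma~\ref{lem:code}, there is a map $T$ that satisfies \eqref{eq:good} for
$\Lambda_0$, and whose restriction to the first $k_1$ coordinates satisfies
\eqref{eq:good} for $\langle\one\rangle$.

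User $i$ privately generates row $\R a_i$ of an $m\times k$ matrix $\R a$. The
first $k_1$ entries are independent and uniform. Entry $t>k_1$ is
$\sum_j\theta_j\R b_i^{t,j}$, where the $\R b_i^{t,j}\in\{0,1\}$ are
independent fair bits. In the first stage, user $i$ reveals
$\R Z_i^n-T_i\R a_i$.

This makes $\Phi(\R a)$ public modulo $S^n$. By \eqref{eq:good}, every column
of $\R a$ is then public modulo $\Lambda_0$. By \eqref{eq:theta}, so is every
vector $\R b^{t,j}\in\{0,1\}^V$. Since $\Lambda_0$ is cut-free, everyone knows
which of these vectors are constant. In the second stage, the users reveal all
the nonconstant ones.

\emph{Omniscience.} The last $k-k_1$ columns are now public modulo
$\langle\one\rangle$. As $\Phi(\one\otimes x)=Tx\in S^n$, their contribution to
$\Phi(\R a)$ modulo $S^n$ is known and can be subtracted. By the choice of $T$,
the first $k_1$ columns also become public modulo $\langle\one\rangle$. Each
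user knows its own row, and so recovers $\R a$ and then $\R Z_V^n$.

\emph{Leakage.} Let $\R W$ consist of the first $k_1$ entries of $\R a_1$ and
the values of the constant vectors $\R b^{t,j}$. Let $\R D$ consist of the
first $k_1$ entries of all the differences $\R a_i-\R a_1$, and the positions
and values of the nonconstant vectors. Given $\R D$, the components of $\R W$
are independent and uniform. Each $\R b^{t,j}$ is constant with probability
$2^{1-m}$, so \eqref{eq:r} gives
\begin{align*}
 H(\R W|\R D)&=k_1+(k-k_1)2^{1-m}r\log2\\
 &\ge k_1+c_m(k-k_1).
\end{align*}

The vector $\R Z':=\R Z_V^n-T\R a_1$ is uniform on $S^n$ and independent of all
the private variables. It determines $\Zw^n$, because $T\R a_1\in S_0^n$. The
first stage reveals $\R Z'-\Phi(\R a-\one\otimes\R a_1)$, and
$\R a-\one\otimes\R a_1$ is a function of $\R D$. Hence $(\R F,\Zw^n)$ is a
function of $(\R Z',\R D)$, and
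\[
 H(\R W|\R F,\Zw^n)\ge H(\R W|\R Z',\R D)=H(\R W|\R D).
\]

Finally, $\R W$ is a function of $(\R Z_V^n,\R F)$. Indeed,
$\one_{\{i\}}\notin\Lambda_0$, so \eqref{eq:good} shows that $T_i\R a_i$
determines $\R a_i$, and \eqref{eq:theta} shows that $\R a_i$ determines the
bits of user $i$. Therefore $H(\R Z_V^n|\R F,\Zw^n)\ge k_1+c_m(k-k_1)$. Divide
by $n$ and let $n\to\infty$.
\end{proof}

Part (a) of Corollary~\ref{cor:cut} follows from the theorem and
Proposition~\ref{pro:par}.

For (b), we may assume that $\Il<\Ip$. A minimizer $\Lambda_0$ in \eqref{eq:Il}
is then not the space of a partition. Since $m=3$, it has dimension two and is
cut-free. The only larger weight space is $\F_p^V$, so
$\gamma(\Lambda_0)=\rho(\F_p^V)-\Il\ge2\Ip-\Il$. Apply Lemma~\ref{lem:layer}
with $c_3=1/48$.

For (c) with $p=2$, we have $\CW=0$ if and only if $\Il=0$, and
Theorem~\ref{thm:main} applies. For $p=3$, a cut with $H(\R G_C|\Zw)=0$ is a
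certificate, so the problem is in NP. We reduce from one-in-three
satisfiability without negations, which is NP-complete \cite{schaefer}.
Introduce two users $\bot$ and $\top$, and two users $v$ and $\bar v$ for each
variable. Let $S\subseteq\F_3^V$ be defined by the equations
\begin{align*}
 z_v+z_{\bar v}&=z_\bot+z_\top&&\text{for each variable }v,\\
 z_u+z_v+z_w&=2z_\bot+z_\top&&\text{for each clause }\{u,v,w\},
\end{align*}
and let $S_0=\langle\one\rangle$. Then $\CW=0$ if and only if $S$ contains a
nonconstant vector in $\{0,1\}^V$. For a vector in $\{0,1\}^V$ with
$z_\bot=z_\top$, the first equations force it to be constant. Otherwise, after
replacing $z$ by $\one-z$ if necessary, $z_\bot=0$ and $z_\top=1$. The
equations then say that $z_{\bar v}=1-z_v$ and that each clause has exactly one
true variable.\hfill$\square$

\section{Extensions to more general discussion}

For finite linear sources with a linear wiretapper, we have shown that
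\[
 \Il=\CW(0)\le H(\R Z_V|\Zw)-\RL\le\CW\le\Ip .
\]
The two ends differ only in whether the minimum runs over all weight spaces or
over partitions. When they differ, we have not determined $\CW$ in general, and
we have proved Conjecture~\ref{conj} only up to the factor in
Theorem~\ref{thm:cut}. By Corollary~\ref{cor:cut}(c), a general formula for
$\CW$ cannot be as easy to evaluate as \eqref{eq:Il} unless
$\mathrm{P}=\mathrm{NP}$.

Two small sources show what is missing. One is Example~\ref{eg:three}, where
$\frac14\log2\le\CW\le\frac12$. The other is binary, with four users indexed by
$v\in\F_2^2$. Let $\R X$ be uniform on $\F_2^2$, let $\Zw$ be an independent
fair bit, and let $\R Z_v=\R X+\Zw v$. A weight space of dimension $d+1$ has
$\rho=2d-1$ if it contains both coordinate functions of $v$, and $\rho=2d$
otherwise. Hence $\Il=3/2$ and $\Ip=5/3$. In particular, the binary case of
Theorem~\ref{thm:exact}(b) does not extend to four users.
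Lemma~\ref{lem:layer} gives no improvement here, because $\langle\one\rangle$
is the only cut-free space over $\F_2$. By Theorem~\ref{thm:main}, a key rate
of $3/2+\epsilon$ would require nonlinear discussion at rate at least
$\epsilon/3$. We do not know whether such a scheme exists.

\end{document}
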